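# A TWO-OBSERVATION CRITERION FOR APPROXIMATING PRIORS IN BAYESIAN INFERENCE

Claude

*Autonomous unpublished manuscript*

> Suppose that a "true" prior on densities over a continuous sample space is the weak limit of approximating priors, under which the information in one observation stays bounded. We show that the posteriors and marginal likelihoods converge, in predictive probability and at every fixed sample size, if and only if one condition on *two* observations holds. Uniformly over all yes-or-no questions, the approximations must not in the limit overstate the probability that two observations give the same answer. We also treat unbounded information, for true priors under which the density has finite expected squared $L^2$ norm. If the overstatement $\delta$ tends to zero and the information is at most $(\kappa+o(1))\log(1/\delta)$, then the limiting error at sample size $n$ is at most $(n-1)\kappa$. When $n\ge3$ and all densities are available as models, the constant $n-1$ is sharp at every such prior.

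*AMS 2020 subject classifications.* Primary 62F15; secondary 62G99, 60G09.

*Key words and phrases.* Approximation of priors, parametric models, predictive distributions, mutual information, weak convergence.

**0. Introduction.** A statistician expects to see independent observations from an unknown density. Her opinions about that density are represented by a prior $P$ that is too complicated to write down, so she works with a simpler prior $Q$, usually one carried by a parametric family. Krasker (1984) argued that she can realistically hope to make $Q$ close to $P$ only in the weak topology. He pointed out that this does not make the posteriors close, and asked what else about $P$ must be taken into account. We answer this question for a model chosen before the data are seen.

An example shows what can go wrong. Under $P$, let the density equal $2\theta$ on $[0,\frac12)$ and $2(1-\theta)$ on $[\frac12,1]$, with $\theta$ uniform. Let $r_j(x)=\pm1$ record the $j$th binary digit of $x$, where $j\ge2$. Under $Q_j$, multiply the density by $1+\xi\theta r_j(x)$, where $\xi$ is an independent random sign. The densities are bounded by 4, and $Q_j\to P$ weakly. With one observation, the marginal likelihood and the posterior for $\theta$ are exactly right. With two, the posterior is reweighted by $1+\theta^2$ or $1-\theta^2$, according as the $j$th digits agree or not. The fault is visible in advance: the model says that these digits agree with probability $\frac23$, while the true prior says $\frac12$.

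Our main result (Theorem 1) is that, when the information in one observation is bounded, every failure is visible in this way. If the model does not overstate any such probability of agreement, then its posteriors and marginal likelihoods are asymptotically right at every fixed sample size, and conversely. The likelihood need not be continuous in the parameter, and the model's densities need not approach the true ones in any strong sense. Theorem 2 bounds the error when the information is unbounded, and Theorem 3 shows that its constants and its moment assumption are sharp.

Krasker's own result is a sufficient condition at one fixed sample. It confines the model to a set, depending on that sample, on which local prior averages of the likelihood converge uniformly. Our conclusions concern all samples outside a set of small predictive probability, and say nothing about a prescribed sample. Sprungk (2020) proves stability under strong perturbations of the prior, and under Wasserstein perturbations when the likelihood is Lipschitz. Goggin (1994) and Crimaldi and Pratelli (2005) give general conditions for convergence of conditional expectations, which here would have to be checked for each sample size. Owhadi, Scovel and Sullivan (2015) show how badly posteriors can behave when the prior is known only approximately. Bariletto and Walker (2026) study the oscillation that separates weak from total variation convergence of densities. We know of no earlier reduction of the problem to two observations.

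Several of our tools are borrowed. The use of two conditionally independent copies goes back at least to Hoeffding (1952). The proof of Theorem 1 adapts the counting argument for quasi-random graphs (Chung, Graham and Wilson, 1989; Lovász, 2012); Coja-Oghlan and Hahn-Klimroth (2021) prove a related continuity property of conditioning in the cut metric. Theorem 2 uses the Gaussian truncation of Charikar and Wirth (2004) and a spectral splitting like that of Szegedy (2011). The examples combine hash families (Carter and Wegman, 1979) with rough densities like those of Barron, Schervish and Wasserman (1999).

**I. Setting and notation.** The sample space $S$ is Polish and carries a nonatomic Borel probability $\mu$. The parameter space $\Omega$ is a separable metric space, and $p(x\mid\omega)$ is a jointly measurable family of probability densities with respect to $\mu$. We write $p_\omega=p(\cdot\mid\omega)$, denote its distribution by $F_\omega$, and put $F_\omega(\psi)=\int\psi\,dF_\omega$. For $x\in S^n$, let $p(x\mid\omega)=\prod_i p_\omega(x_i)$ and $dx=d\mu^n(x)$. Empty products equal 1.

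A prior $Q$ has predictive density (marginal likelihood) and posterior

$$m_n^Q(x)=\int p(x\mid\omega)\,dQ(\omega),\qquad Q_x(A)=\frac{\int_A p(x\mid\omega)\,dQ(\omega)}{m_n^Q(x)}.\tag{1.1}$$

We set $Q_x=Q$ where the denominator is zero or infinite. The true prior is $P$, and "in probability" refers to $m_n^P$. The first assumption below is in force throughout; the second is used only where stated.

(A1) The map $\omega\mapsto F_\omega$ is weakly continuous at $P$-almost every $\omega$.

(A2) $M=\int\|p_\omega\|_2^2\,dP(\omega)<\infty$.

(A1) is automatic in the principal case, in which $\Omega$ is the space of all $\mu$-densities, metrized by the Prohorov distance between their distributions.

Let $k\ge2$, and let $B$ be a measurable subset of $S^{k-2}\times S$, with sections $B_z$. Define the *agreement probability*

$$c_Q(B)=\iint\big[F_\omega(B_z)^2+(1-F_\omega(B_z))^2\big]\,p(z\mid\omega)\,dz\,dQ(\omega).$$

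For $k=2$ this is the predictive probability that two observations fall on the same side of a set $B\subset S$. For larger $k$, the set may depend on $k-2$ earlier observations. Put

$$\delta_k(Q)=\sup_B\,[c_Q(B)-c_P(B)],\qquad v_k(Q)=\tfrac12\|m_k^Q-m_k^P\|_1.\tag{1.2}$$

The supremum is one-sided. Clearly $0\le\delta_2\le\delta_3\le\cdots$ and $\delta_k\le v_k$.

The *information in one observation* is the mutual information

$$I(Q)=\iint p_\omega\log\frac{p_\omega}{m_1^Q}\,d\mu\,dQ\;\le\;\iint p_\omega\log p_\omega\,d\mu\,dQ\;\le\;\log\int\|p_\omega\|_2^2\,dQ.\tag{1.3}$$

Both inequalities follow from Jensen's inequality. In particular, a uniform bound on the densities bounds the information.

Call a finite Borel partition of a separable metric space *$\varepsilon$-fine* for a given probability if its cells have null boundaries and the cells of diameter greater than $\varepsilon$ have total probability at most $\varepsilon$. Such partitions can be formed from finitely many small balls with null boundaries.

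The cells of an $\varepsilon$-fine partition for $\mu$ will be called *bins*; null bins are ignored. Let $\bar f$ be the function obtained by averaging $f$ over each bin. As $\varepsilon\to0$, we have $\bar f\to f$ in $L^1$, and also in $L^2$ if $f\in L^2$. This is clear for bounded Lipschitz $f$ and follows in general because averaging is a contraction. Put

$$\alpha_1=\int\|p_\omega-\bar p_\omega\|_1\,dP,\qquad \alpha_2=\int\|p_\omega-\bar p_\omega\|_2^2\,dP.\tag{1.4}$$

By dominated convergence, $\alpha_1\to0$ as $\varepsilon\to0$, and under (A2) also $\alpha_2\to0$.

**II. Comparing posteriors.** Let $\mathcal A$ be a finite Borel partition of $\Omega$, and let $a(\omega)$ be the cell containing $\omega$. The total variation distance between the joint laws of $(a(\omega),x)$ under $Q$ and $P$ is

$$e_n(Q,\mathcal A)=\tfrac12\sum_{A\in\mathcal A}\int\big|m_n^Q(x)Q_x(A)-m_n^P(x)P_x(A)\big|\,dx.$$

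Suppose a loss takes values in $[0,1]$ and depends on $\omega$ through $a(\omega)$. Then $Q$ misjudges the Bayes risk of every rule by at most $e_n$, so a rule optimal under $Q$ is within $2e_n$ of optimal under $P$.

The *limiting error* of a sequence of priors $Q_j$ at sample size $n$ is

$$\mathcal E_n=\sup_{\mathcal A}\ \limsup_{j\to\infty}\ e_n(Q_j,\mathcal A),\tag{2.1}$$

where $\mathcal A$ ranges over finite partitions into $P$-continuity sets. It lies in $[0,1]$, and is related as follows to the Prohorov distance $\pi$ between posteriors.

**LEMMA 1.** *We have $\limsup_j\int\pi(Q_{j,x},P_x)\,m_n^P(x)\,dx\le2\mathcal E_n$. Moreover, $\mathcal E_n=0$ if and only if*

$$\pi(Q_{j,x},P_x)\to0\quad\text{and}\quad m_n^{Q_j}(x)/m_n^P(x)\to1\qquad\text{in probability.}\tag{2.2}$$

PROOF. Put $t(x)=\frac12\sum_{A\in\mathcal A}|Q_x(A)-P_x(A)|$. The triangle inequality gives

$$\Big|e_n(Q,\mathcal A)-\int t\,m_n^P\,dx\Big|\le v_n(Q)\le e_n(Q,\mathcal A).\tag{2.3}$$

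Let $\mathcal A$ be $\varepsilon$-fine for $P$, and let $A_0$ be the union of its cells of diameter greater than $\varepsilon$. Covering an arbitrary set by $A_0$ and the small cells that meet it shows that $\pi(Q_x,P_x)\le\varepsilon+P_x(A_0)+t(x)$. The expectation of the right side is at most $2\varepsilon+2e_n$, which proves the first assertion.

By Scheffé's argument, the second half of (2.2) is equivalent to $v_n(Q_j)\to0$. Hence $\mathcal E_n=0$ implies (2.2).

Conversely, a $P$-continuity set $A$ is a $P_x$-continuity set, because $P_x\ll P$. Under (2.2), the portmanteau theorem along almost surely convergent subsequences gives $Q_{j,x}(A)\to P_x(A)$ in probability. Now apply (2.3). □

The marginal likelihood belongs in (2.2) because it determines the posterior odds as soon as the model is compared with a rival hypothesis. It is also needed for the converse part of Theorem 1: weakly convergent point masses have convergent posteriors, however their densities behave.

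Weak convergence already takes care of binned data. For fixed $\mathcal A$ and fixed bins, let $D_n(Q)$ be the total variation distance between two laws of $(a(\omega),x)$, both with $\omega\sim Q$. In the first the observations have density $p_\omega$, and in the second they have density $\bar p_\omega$.

**LEMMA 2.** *If $Q_j\to P$ weakly and $\mathcal A$ consists of $P$-continuity sets, then*

$$\limsup_j e_n(Q_j,\mathcal A)\le\limsup_j D_n(Q_j)+n\alpha_1.$$

PROOF. The second law is determined by the finitely many numbers $\int_A\prod_iF_\omega(B_i)\,dQ$, where $A\in\mathcal A$ and the $B_i$ are bins. The boundaries of bins are null for every $F_\omega$. By (A1), the integrands are therefore continuous $P$-almost everywhere. So the second law under $Q_j$ converges in total variation to the second law under $P$. Finally, $D_n(P)\le n\alpha_1$. □

**III. A criterion for model selection.** The main result is the following.

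**THEOREM 1.** *Assume* (A1). *Let $Q_j\to P$ weakly, with $\sup_jI(Q_j)<\infty$. The following are equivalent.*

(i) $\delta_2(Q_j)\to0$.

(ii) *The predictive distributions of two observations converge in total variation.*

(iii) *For every $n$, the posteriors and marginal likelihoods converge as in* (2.2).

Beyond weak closeness and bounded information, then, the statistician need only avoid building into her model a resemblance between two observations that she does not believe in.

The criterion permits very rough models. Let $\Omega$ be the space of all densities on $[0,1]$, and assume (A2). Draw $\omega$ from $P$, draw $j$ points from $F_\omega$, and let $Q_j$ be the law of their histogram on $j$ equal bins. This prior has finite support and tends weakly to $P$. Its densities take only integer values, so in general they do not approach the true densities in $L^1$. However, (1.3) gives $I(Q_j)\le\log(1+M)$. Also, for $|\psi|\le1$, the integral of $\psi$ against the histogram has conditional mean square at most $F_\omega(\bar\psi)^2+1/j$. Hence $\delta_2(Q_j)\le\alpha_1+1/(2j)$, and the theorem applies.

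The proof uses two lemmas. The second is a standard consequence of the data processing inequality.

**LEMMA 3.** *For jointly measurable $\psi_z:S\to[-1,1]$, $z\in S^{k-2}$,*

$$\iint F_\omega(\psi_z)^2p(z\mid\omega)\,dz\,dQ\le\iint F_\omega(\psi_z)^2p(z\mid\omega)\,dz\,dP+2\delta_k(Q).$$

PROOF. If $\psi_z$ equals 1 on $B_z$ and $-1$ elsewhere, then $F_\omega(B_z)^2+(1-F_\omega(B_z))^2=\frac12(1+F_\omega(\psi_z)^2)$, and the claim follows from (1.2).

In general, since $\mu$ is nonatomic, there is a measurable $U:S\to[-1,1]$ that is uniformly distributed within each bin. Let $\psi'_z=1$ where $U\le\bar\psi_z$, and $\psi'_z=-1$ elsewhere. Then $\psi'_z$ and $\psi_z$ have the same bin averages, so $|F_\omega(\psi'_z)-F_\omega(\psi_z)|\le2\|p_\omega-\bar p_\omega\|_1$. Let the bins become fine and use bounded convergence under $P$ and $Q$. □

**LEMMA 4.** *Let $\omega\sim Q$, let the $x_i$ be drawn independently from $F_\omega$, and put $L_s=\prod_{i\le s}p_\omega(x_i)/m_1^Q(x_i)$. If $I(Q)<\infty$ and $T>1$, then*

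$$\Pr\Big\{\max_{s\le l}L_s>T\Big\}\le\frac{l\,I(Q)+\log2}{\log T}.$$

PROOF. Compare this law of $(\omega,x_1,\dots,x_l)$ with the law under which the $x_i$ are drawn from $m_1^Q$ independently of $\omega$ and of each other. The likelihood ratio is $L_l$, and the relative entropy is $l\,I(Q)$. Under the second law, $L_s$ is a nonnegative martingale starting at 1, so the event has probability $b\le1/T$. If its probability under the first law is $a$, then

$$l\,I(Q)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge a\log T-\log2.\qquad\square$$

PROOF OF THEOREM 1. The implications (iii) ⇒ (ii) ⇒ (i) are immediate. Assume (i), and fix $n$, the bins, and a partition $\mathcal A$ into $P$-continuity sets. For $\varphi:S\to[0,1]$ put

$$Z_\omega(\varphi)=\int\varphi\,(p_\omega-\bar p_\omega)\,d\mu=F_\omega(\varphi-\bar\varphi).$$

Since $|\varphi-\bar\varphi|\le1$, we have $Z_\omega(\varphi)^2\le|Z_\omega(\varphi)|\le\|p_\omega-\bar p_\omega\|_1$. Lemma 3 therefore gives, for any prior $Q$,

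$$\iint Z_\omega(\varphi_z)^2\,p(z\mid\omega)\,dz\,dQ\le\alpha_1+2\delta_k(Q)\qquad(z\in S^{k-2}).\tag{3.1}$$

Next write

$$\prod_sp_\omega(x_s)-\prod_s\bar p_\omega(x_s)=\sum_{i=1}^n\ \prod_{s<i}p_\omega(x_s)\,(p_\omega-\bar p_\omega)(x_i)\prod_{s>i}\bar p_\omega(x_s),$$

and integrate against a $[0,1]$-valued function of $(a(\omega),x)$. Averaging over bins is self-adjoint, so the bars on the factors with $s>i$ may be transferred to that function. It follows that $D_n(Q)\le n\sup_\varphi|R(\varphi)|$, where

$$R(\varphi)=\iint Z_\omega(\varphi_{a(\omega),y})\,p(y\mid\omega)\,dy\,dQ(\omega)\tag{3.2}$$

and the supremum is over jointly measurable $\varphi_{a,y}:S\to[0,1]$, with $a\in\mathcal A$ and $y\in S^{n-1}$.

The part of (3.2) on which $L_{n-1}>T$ is bounded by Lemma 4. On the remainder, $p(y\mid\omega)\le T\prod_im_1^Q(y_i)$. By the Cauchy–Schwarz inequality and (3.1) with $k=2$, the square of that part is at most

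$$T\sum_{a\in\mathcal A}\int\prod_im_1^Q(y_i)\int Z_\omega(\varphi_{a,y})^2\,dQ\,dy\le T|\mathcal A|\,(\alpha_1+2\delta_2(Q)).$$

Thus, for every $T>1$,

$$D_n(Q)\le n\left[\frac{(n-1)I(Q)+\log2}{\log T}+\big\{T|\mathcal A|(\alpha_1+2\delta_2(Q))\big\}^{1/2}\right].\tag{3.3}$$

Insert this in Lemma 2. Let $j\to\infty$, then let the bins become fine, and finally let $T\to\infty$. We obtain $e_n(Q_j,\mathcal A)\to0$. Hence $\mathcal E_n=0$, and Lemma 1 gives (iii). □

**IV. Models with unbounded information.** If the information grows as the model is elaborated, there are two remedies. The statistician can assess the agreement probabilities more accurately, or she can assess them for more observations. The next theorem gives the rate of exchange.

**THEOREM 2.** *Assume* (A1), *and let $Q_j\to P$ weakly.*

(a) *If $\delta_{n+1}(Q_j)\to0$, then $\mathcal E_n=0$. No bound on the information is needed.*

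(b) *Assume also* (A2). *Let $2\le k\le n$ and $\kappa\ge0$, and suppose that for some positive $\eta_j\to0$,*

$$\delta_k(Q_j)\le\eta_j,\qquad I(Q_j)\le(\kappa+o(1))\log(1/\eta_j).\tag{4.1}$$

*Then $\mathcal E_n\le(n-k+1)\kappa$.*

In particular, under (A2), two observations still suffice for every $n$ when the information is $o(\log(1/\eta_j))$.

Inequality (3.3) cannot give part (b). There $T$ must tend to infinity, and it multiplies the binning error $\alpha_1$. We will instead separate the fluctuations of the model into a part that the true prior accounts for and a remainder, and let $T$ multiply only the remainder. The first step converts a bound over bounded functions into a bound over all functions. Its proof is the rounding argument of Charikar and Wirth (2004).

**LEMMA 5.** *Let $\Delta$ be a real symmetric $N\times N$ matrix, let $s=\max\{\psi^{\mathsf T}\Delta\psi:\psi\in[-1,1]^N\}$, and let $0<\eta<1$. There are $\sigma_i\ge0$ such that $g^{\mathsf T}\Delta g\le\sum_i\sigma_ig_i^2$ for all $g\in\mathbb R^N$, and*

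$$\sum_i\sigma_i\le8s\log(1/\eta)+4\eta\sum_{i,i'}|\Delta_{ii'}|.$$

PROOF. By semidefinite programming duality, the least possible $\sum\sigma_i$ equals the maximum of $\operatorname{tr}(\Delta X)$ over nonnegative definite $X$ with all $X_{ii}\le1$. (Both programs are strictly feasible; see Vandenberghe and Boyd, 1996.)

Let $g$ be a centered Gaussian vector with such a covariance $X$. Put $R^2=8\log(1/\eta)$ and $\tilde g_i=g_i1\{|g_i|\le R\}$. Then $\tilde g^{\mathsf T}\Delta\tilde g\le R^2s$, and

$$E(g_i-\tilde g_i)^2\le\big(Eg_i^4\,\Pr\{|g_i|>R\}\big)^{1/2}\le(6\eta^4)^{1/2}\le4\eta^2.$$

Hence $|X_{ii'}-E\tilde g_i\tilde g_{i'}|\le4\eta$, and the required bound on $\operatorname{tr}(\Delta X)$ follows. □

For $K>1$ and $0<\eta<1$, put

$$\gamma_K=K^{-1/2}+\iint p_\omega^2\,1\{p_\omega>K^{1/4}\}\,d\mu\,dP,\qquad\eta^*=16\eta\log(1/\eta)+8\eta.$$

Under (A2), $\gamma_K\to0$ as $K\to\infty$.

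**LEMMA 6.** *Assume* (A2). *Let $t\ge0$ and $0<\eta<1$, with $\delta_{t+2}(Q)\le\eta$. Let $\lambda$ be a probability on an auxiliary space, and let $w(y\mid\omega)$ be jointly measurable, with $0\le w\le W$ and $\int w(y\mid\omega)\,d\lambda(y)\le1$. For jointly measurable $\varphi_{y,z}:S\to[0,1]$, $z\in S^t$, and every $K>1$,*

$$\left|\iiint Z_\omega(\varphi_{y,z})\,w(y\mid\omega)\,p(z\mid\omega)\,d\lambda\,dz\,dQ\right|\le\{8(\alpha_2+\gamma_K)+4WK\eta^*\}^{1/2}+(\gamma_K+2\eta)^{1/2}.$$

PROOF. Write $Z_\omega(\varphi_{y,z})=F_\omega(\psi_{y,z})$, where $|\psi_{y,z}|\le1$ and $\bar\psi_{y,z}=0$.

We first reduce to finite dimensions. Take a second partition $\mathcal C=\{C_i\}$ refining the bins, and ignore its null cells. Average $\psi_{y,z}(u)$, as a function of $(z,u)$, over the cells of $\mathcal C^{t+1}$. This preserves both properties of $\psi$. It changes the integral by at most $(t+1)\int\|p_\omega-p_\omega^{\mathcal C}\|_1\,dQ$, where $p_\omega^{\mathcal C}$ is the average of $p_\omega$ over $\mathcal C$. This error can be made arbitrarily small, so it suffices to treat such step functions.

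Now let $z$ range over the cells of $\mathcal C^t$, and put $dQ^z=F_\omega^{\otimes t}(z)\,dQ$ and $dP^z=F_\omega^{\otimes t}(z)\,dP$. These measures sum to $Q$ and $P$. The integral becomes

$$\sum_z\iint F_\omega(\psi_{y,z})\,w(y\mid\omega)\,d\lambda\,dQ^z,\tag{4.2}$$

an integral against a measure of total mass at most 1.

Apply Lemma 5 to each of the matrices

$$\Delta^z_{ii'}=\int F_\omega(C_i)F_\omega(C_{i'})\,d(Q^z-P^z).$$

By Lemma 3, their maxima $s_z$ sum to at most $2\eta$. The absolute values of all their entries sum to at most 2. We obtain weights $\sigma_i^z$ whose totals $\sigma^z=\sum_i\sigma_i^z$ satisfy $\sum_z\sigma^z\le\eta^*$.

Let $B_z$ be the union of the $C_i$ for which $\sigma_i^z>K\sigma^z\mu(C_i)$. Then $\mu(B_z)\le1/K$. Splitting according to whether $p_\omega>K^{1/4}$ gives

$$\sum_z\int\|1_{B_z}p_\omega\|_2^2\,dP^z\le\gamma_K.\tag{4.3}$$

Since $F_\omega(B_z)\le\|1_{B_z}p_\omega\|_2$, Lemma 3 yields $\sum_z\int F_\omega(B_z)^2\,dQ^z\le\gamma_K+2\eta$. Define $Y^z_\omega(g)=F_\omega(g1_{S\setminus B_z})$. By the Cauchy–Schwarz inequality, replacing $F_\omega(\psi_{y,z})$ by $Y^z_\omega(\psi_{y,z})$ changes (4.2) by at most $(\gamma_K+2\eta)^{1/2}$.

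Fix $z$. Let $H\subset L^2(\mu)$ be the space of $\mathcal C$-measurable functions $g$ with $\bar g=0$. Define a nonnegative operator $\Sigma_z$ on $H$ by $\langle\Sigma_zg,g\rangle=\int Y_\omega^z(g)^2\,dP^z$. By the choice of $B_z$,

$$\int Y_\omega^z(g)^2\,dQ^z\le\langle\Sigma_zg,g\rangle+K\sigma^z\|g\|_2^2\qquad(g\in H).\tag{4.4}$$

On $H$ we have $Y_\omega^z(g)=\langle g,\ p_\omega-\bar p_\omega-1_{B_z}p_\omega\rangle$. Bessel's inequality and (4.3) therefore give

$$\sum_z\operatorname{tr}\Sigma_z\le2(\alpha_2+\gamma_K).\tag{4.5}$$

Let $f_1,\dots,f_d$ be orthonormal eigenvectors spanning the eigenspaces of $\Sigma_z$ with eigenvalues greater than $K\sigma^z$. Write $\psi_{y,z}=\psi'+\psi''$, with $\psi'$ in their span and $\psi''$ orthogonal to it. Both parts have norm at most 1. Hence $Y^z_\omega(\psi')^2\le\sum_iY^z_\omega(f_i)^2$, a bound that does not involve $y$. By (4.4),

$$\int\sum_iY_\omega^z(f_i)^2\,dQ^z\le2\operatorname{tr}\Sigma_z,\qquad\int Y_\omega^z(\psi'')^2\,dQ^z\le2K\sigma^z.$$

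Use $\int w\,d\lambda\le1$ for the first part and $w\le W$ for the second. This gives

$$\iint Y_\omega^z(\psi_{y,z})^2\,w\,d\lambda\,dQ^z\le4\operatorname{tr}\Sigma_z+4WK\sigma^z.$$

Sum over $z$, use (4.5), and apply the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 2. Fix the bins and a partition $\mathcal A$ into $P$-continuity sets.

(a) Apply the Cauchy–Schwarz inequality to (3.2) without truncation, and use (3.1) with $k=n+1$. This gives

$$D_n(Q)\le n\{|\mathcal A|(\alpha_1+2\delta_{n+1}(Q))\}^{1/2}.$$

Use Lemma 2 and let the bins become fine.

(b) Write $Q=Q_j$ and $\eta=\eta_j$, with $j$ large. Put $l=n-k+1$ and $T=\eta^{-\zeta}$, where $0<\zeta<1$. We stop the telescoping sum when the likelihood ratio first exceeds $T$, so that the truncation error is incurred only once. Let $\chi_i$ be the indicator that $L_s\le T$ for all $s\le\min(i,l)$, and put

$$h_i=\chi_i\prod_{s\le i}p_\omega(x_s)\prod_{s>i}\bar p_\omega(x_s)\qquad(0\le i\le n).$$

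Then $h_0=\prod_s\bar p_\omega(x_s)$ and $h_n\le p(x\mid\omega)$. Also,

$$h_{i-1}-h_i=(\chi_{i-1}-\chi_i)\prod_{s\le i}p_\omega(x_s)\prod_{s>i}\bar p_\omega(x_s)\;-\;\chi_{i-1}\prod_{s<i}p_\omega(x_s)\,(p_\omega-\bar p_\omega)(x_i)\prod_{s>i}\bar p_\omega(x_s).\tag{4.6}$$

The distance $D_n(Q)$ is at most the supremum of $\iint\varphi(a(\omega),x)(h_0-h_n)\,dx\,dQ$ over $0\le\varphi\le1$. The first terms on the right of (4.6) are nonnegative, and their integrals sum to $\Pr\{\max_{s\le l}L_s>T\}$.

The integral of $\varphi$ against each second term has the form treated in Lemma 6. Take $z=(x_s)_{l<s<i}$, which has $t\le k-2$ coordinates. Let $y$ consist of a cell $a$, the $x_s$ with $s\le\min(i-1,l)$, and the $x_s$ with $s>i$. Under $\lambda$ these are independent: the cell is uniform on $\mathcal A$, the first group has density $m_1^Q$, and the second has law $\mu$. The weight is

$$w(y\mid\omega)=|\mathcal A|\,1\{a=a(\omega)\}\,\chi_{i-1}\,L_{\min(i-1,l)}\prod_{s>i}\bar p_\omega(x_s).$$

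Its $\lambda$-integral is at most 1. It is bounded by $W=|\mathcal A|Tb^n$, where $1/b$ is the smallest measure of a bin.

With $K$, $\zeta$, $\mathcal A$ and the bins fixed, $WK\eta^*\to0$ as $j\to\infty$. Lemmas 2, 4 and 6 now give

$$\limsup_je_n(Q_j,\mathcal A)\le\frac{l\kappa}{\zeta}+n\big[\{8(\alpha_2+\gamma_K)\}^{1/2}+\gamma_K^{1/2}+\alpha_1\big].$$

Let $K\to\infty$ and $\zeta\to1$, and let the bins become fine. □

**V. Sharpness of the bounds.** In this section $\Omega$ is the space of all $\mu$-densities. Given $k$ and $\kappa>0$, call a sequence *admissible* if it converges weakly to $P$ and satisfies (4.1) with $\delta_k$ replaced by the larger quantity $v_k$. In parts (b) and (c) below, $\mu$ is Lebesgue measure on $[0,1]$.

**THEOREM 3.** (a) *Let $k=2$ and $n\ge3$, and let $P$ be any prior satisfying* (A2). *Let $g:\Omega\to[0,1]$ be measurable, with $\beta=\int g\,dP\le(n-1)\kappa$. There is an admissible sequence with $\mathcal E_n\ge\beta$. Outside events of probability tending to zero, its posterior is proportional to $(1-g)\,dP_x$ whenever this measure is nonzero.*

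(b) *Let $P$ be the prior on the two-step densities of Section 0 under which $\theta$ has the Beta$(\frac12,\frac12)$ distribution. For all $2\le k\le n$, there is an admissible sequence with $\mathcal E_n=\min\{1,(n-k+1)\kappa\}$.*

(c) *For each $r\in(1,2)$, there are a prior $P$ with $\iint p_\omega^r\,d\mu\,dP<\infty$, an integer $n$, and priors $Q_j\to P$ weakly, such that $v_2(Q_j)=0$ and $I(Q_j)<\infty$ for all $j$, but $\mathcal E_n\ge\frac12$.*

With $g$ constant, part (a) shows that the worst limiting error for $k=2$ and $n\ge3$ is exactly $\min\{1,(n-1)\kappa\}$, at every prior satisfying (A2). So the information bound cannot be dropped from Theorem 1. Part (b), with $k=n\ge2$, shows that $n+1$ cannot be lowered to $n$ in Theorem 2(a). In part (c), condition (4.1) holds with $\kappa=0$, so (A2) cannot be replaced by a lower moment.

The threshold can also be stated for posteriors alone. In the setting of (a), suppose the true densities are almost surely positive, and let $A$ be a $P$-continuity set with $P(A)<1$. Then *some admissible sequence has $Q_{j,x}(A)\to0$ in probability if and only if $P(A)\le(n-1)\kappa$.* For sufficiency, take $g=1_A$. For necessity, the event $\{\omega\in A,\ Q_{j,x}(A)\le\varepsilon\}$ has probability at most $\varepsilon$ under $Q_j$, and probability tending to $P(A)$ under $P$. Thus $P(A)\le\mathcal E_n$, and Theorem 2 applies.

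PROOF OF THEOREM 3. All three constructions use the same device. Given bins and a finite set of labels, cut each bin into Borel pieces of equal measure, one for each label. Let $h\ge0$ be a function of the label with mean 1. Then $\bar p_\omega h$ is a density with the same bin probabilities as $p_\omega$. Its Prohorov distance from $p_\omega$ is at most $\varepsilon$ plus the $F_\omega$-probability of the large bins, and this tends to zero uniformly in $h$. So if the bins become fine, randomly replacing $p_\omega$ by such densities produces priors that converge weakly to $P$. By Jensen's inequality,

$$\int\bar p_\omega h\log(\bar p_\omega h)\,d\mu\le\int p_\omega\log p_\omega\,d\mu+\int h\log h\,d\mu.\tag{5.1}$$

Below, $q=2^j$, and $\mathbb F_q$ is the field with $q$ elements.

(a) Put $N=(n-1)j-\lceil\sqrt j\rceil\ge j$. Choose $(1/j)$-fine bins with $\alpha_1\le2^{-N}$, and use labels $(u,v)\in\mathbb F_{2^N}\times\mathbb F_2^j$. Fix an $\mathbb F_2$-linear surjection $\Lambda:\mathbb F_{2^N}\to\mathbb F_2^j$. For $\xi=(c,c')\in\mathbb F_{2^N}\times\mathbb F_2^j$, let

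$$h_\xi=q\,1\{v=\Lambda(cu)+c'\}.$$

To sample from $Q_j$, draw $\omega$ from $P$ and, with probability $g(\omega)$, replace $p_\omega$ by $\bar p_\omega h_\xi$, where $\xi$ is independent and uniform.

If $u_1\ne u_2$, the values $\Lambda(cu_1)+c'$ and $\Lambda(cu_2)+c'$ are independent and uniform. So the average of $h_\xi(x_1)h_\xi(x_2)$ over $\xi$ is 1 except when $u_1=u_2$, an event of probability $2^{-N}$ under $\bar p_\omega$. Hence $v_2(Q_j)\le2^{-N}+\alpha_1\le2^{1-N}$, which we take as $\eta_j$. By (1.3) and (5.1),

$$I(Q_j)\le\log M+\beta\log q=\Big(\frac\beta{n-1}+o(1)\Big)\log(1/\eta_j).$$

The sequence is therefore admissible.

Let $G_j\subset S^n$ be the set on which $\prod_ih_\xi(x_i)>0$ for some $\xi$. Then $\mu^n(G_j)\le2^{N+j}2^{-nj}\to0$. So the true predictive probability of $G_j$ tends to zero, while its probability under $Q_j$ is at least $\beta$. This proves $\mathcal E_n\ge\beta$. At almost every sample outside $G_j$, the replaced densities contribute zero likelihood, which gives the assertion about the posterior.

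(b) Write $\theta=\frac12(1+\cos\Phi)$, with $\Phi$ uniform on $[0,2\pi)$, and let $\Gamma$ be $\Phi$ reduced modulo $2\pi/(k+1)$. Given $\Gamma$, the angle $\Phi$ is uniform on $k+1$ equally spaced points. Every polynomial in $\theta$ of degree at most $k$ therefore has conditional mean equal to its unconditional mean.

Use $2j$ equal intervals as bins, so that $\bar p_\omega=p_\omega$ under $P$. Use labels $(u,v)\in\mathbb F_q^{n-1}\times\mathbb F_q$, and for $\xi=(c,c')$ in the same set let

$$h_\xi=q\,1\{v=c\cdot u+c'\}.$$

Divide the range of $\Gamma$ into $q^n$ equal intervals indexed by the values of $\xi$, and let $\xi$ be the index of the interval containing $\Gamma$. Obtain $Q_j$ by replacing $p_\omega$ by $p_\omega h_\xi$ on an independent event of probability $\beta=\min\{1,(n-k+1)\kappa\}$.

The likelihood of $k$ observations under $p_\omega$ is a polynomial in $\theta$ of degree $k$. So the replaced part has predictive density $m_k^P(x)\,E_\xi\prod_ih_\xi(x_i)$. The last expectation is 1 when $u_1,\dots,u_k$ are affinely independent. This fails with probability at most

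$$\sum_{i=1}^{k-1}q^{i-1}/q^{n-1}\le2q^{-(n-k+1)}=\eta_j.$$

Thus $v_k(Q_j)\le\eta_j$. Also $I(Q_j)\le\log2+\beta\log q$, so the sequence is admissible.

With $n$ observations from either the original or the replaced densities, the $u_i$ are affinely independent with probability at least $1-2/q$. Exactly one value $\hat\xi$ then fits all the labels. If the density was replaced, $\hat\xi=\xi$.

Divide $[0,1]$ into $R$ intervals of equal prior probability for $\theta$. Partition $\Omega$ according to which interval contains $F_\omega([0,\frac12))$. The cells are $P$-continuity sets, and replacement does not change the cell. A value of $\xi$ confines $\theta$ to $k+1$ intervals whose lengths tend to zero. For large $j$, it is therefore compatible with at most $2(k+1)$ cells.

Consider the event that the $u_i$ are affinely independent and $a(\omega)$ is compatible with $\hat\xi$. Under $Q_j$ its probability is at least $\beta(1-2/q)$. Under $P$ the labels are independent of $\theta$, so its probability is at most $2(k+1)/R$. Since $R$ is arbitrary, $\mathcal E_n\ge\beta$. Theorem 2 and $\mathcal E_n\le1$ give equality.

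(c) Choose an integer $d>1/(2-r)$, and let $n=d+1$. At stage $j$, use $j$ equal intervals as bins, with labels in $\mathbb F_q^d$. Define three priors:

- $U$ is the point mass at the uniform density.
- $V_j$ picks a label uniformly and uses $q^d$ times its indicator as the density.
- $H_j$ picks an affine hyperplane of labels uniformly and uses $q$ times its indicator.

Put $\rho_j=(q-1)/(q^d-1)\le q^{1-d}\le2^{-j}$. Under $H_j$, the predictive density of two observations is $q$ when their labels coincide. By symmetry it is constant otherwise, and normalization makes the constant $1-\rho_j$. The mixture $\rho_jV_j+(1-\rho_j)U$ has the same predictive density. Define

$$P=\tfrac12\sum_{i\ge1}\rho_iV_i+\Big(1-\tfrac12\sum_{i\ge1}\rho_i\Big)U,\qquad Q_j=P+\tfrac12\big[H_j-\rho_jV_j-(1-\rho_j)U\big].$$

These are probability measures, and $v_2(Q_j)=0$. Since $H_j\to U$ weakly and $\rho_j\to0$, we have $Q_j\to P$. Moreover,

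$$\iint p_\omega^r\,d\mu\,dP\le1+\sum_{i\ge1}2^{\,i(1-d(2-r))}<\infty.$$

The same moment is finite under each $Q_j$, so $I(Q_j)<\infty$ by (1.3).

Finally, consider the event that the $d+1$ labels lie in a common hyperplane. Its $\mu^n$-measure is at most $2/q$, so its probability under $P$ tends to zero. Its probability under $Q_j$ is at least $\frac12$. Hence $\mathcal E_n\ge\frac12$. □

## REFERENCES

BARILETTO, N. and WALKER, S. G. (2026). Weak without total variation convergence of distributions on $\mathbb R^d$. arXiv:2608.03290.

BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

CARTER, J. L. and WEGMAN, M. N. (1979). Universal classes of hash functions. *J. Comput. System Sci.* **18** 143–154.

CHARIKAR, M. and WIRTH, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *Proc. 45th IEEE Symp. Foundations of Computer Science* 54–60.

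CHUNG, F. R. K., GRAHAM, R. L. and WILSON, R. M. (1989). Quasi-random graphs. *Combinatorica* **9** 345–362.

COJA-OGHLAN, A. and HAHN-KLIMROTH, M. (2021). The cut metric for probability distributions. *SIAM J. Discrete Math.* **35** 1096–1135.

CRIMALDI, I. and PRATELLI, L. (2005). Convergence results for conditional expectations. *Bernoulli* **11** 737–745.

GOGGIN, E. M. (1994). Convergence in distribution of conditional expectations. *Ann. Probab.* **22** 1097–1114.

HOEFFDING, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

KRASKER, W. S. (1984). A note on selecting parametric models in Bayesian inference. *Ann. Statist.* **12** 751–757.

LOVÁSZ, L. (2012). *Large Networks and Graph Limits.* Amer. Math. Soc., Providence.

OWHADI, H., SCOVEL, C. and SULLIVAN, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Stat.* **9** 1–79.

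SPRUNGK, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* **36** 055015.

SZEGEDY, B. (2011). Limits of kernel operators and the spectral regularity lemma. *European J. Combin.* **32** 1156–1167.

VANDENBERGHE, L. and BOYD, S. (1996). Semidefinite programming. *SIAM Rev.* **38** 49–95.
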